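# Exact Convergence Exponents in Finite Dimensions for Shrinking Projection Extragradient Methods with Families of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Wong combined the extragradient and shrinking projection methods to find a common solution of a generalized equilibrium problem, a monotone variational inequality and a family of fixed point problems. We determine the convergence exponent of their scheme in $\mathbb R^d$, $d\ge2$, under their hypotheses alone. Put $\omega_2=1$, $\omega_3=4/3$ and $\omega_{d+2}=1+\omega_d/2$. The residuals are $s$-summable for every $s>\omega_d$, and there is an instance in which they are $s$-summable for no $s<\omega_d$. The worst-case mean residual over $N$ iterations is $N^{-1/\omega_d+o(1)}$, which improves on the standard bound $N^{-1/2}$ in every dimension. A variant with three cuts makes the residuals of all three problems smaller than $\varepsilon$ within $\varepsilon^{-\omega_d+o(1)}$ iterations, and this exponent is also exact. The constants depend on $d$, and the extremal examples use nonexpansive mappings that vary with the iteration, as the hypotheses allow. The main tool is a sharp estimate for sequences of bounded quadratic variation in which every term avoids the convex hull of the later terms.

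**Key words.** Shrinking projection method; Extragradient method; Generalized equilibrium problem; Rate of convergence; Nested convex sets; Quadratic variation.

**Mathematics subject classification:** 47J25, 47H09, 52A27, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given a bifunction $F$ on $C\times C$, mappings $A,B:C\to H$ and nonexpansive mappings $S_n:C\to C$, consider the problem of finding a point of

$$\Omega=GEP(C,F,B)\cap VI(C,A)\cap\bigcap_{n\ge1}\mathrm{Fix}(S_n).\tag{1.1}$$

Here $GEP(C,F,B)$ consists of the $u\in C$ with $F(u,y)+\langle Bu,y-u\rangle\ge0$ for all $y\in C$, and $VI(C,A)=GEP(C,0,A)$.

Hybrid methods solve such problems by projecting a fixed point $x$ onto outer approximations of $\Omega$. The CQ method, which goes back to Haugazeau, keeps two half-spaces at a time; see Bauschke and Combettes [3]. Nadezhkina and Takahashi [11] combined it with the extragradient step. Takahashi, Takeuchi and Kubota [16] introduced the *shrinking projection method*, which keeps every half-space. Peng and Wong [14] applied it to (1.1). Their scheme starts from $x_1=x\in C$ and $C_1=C$, and sets

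$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x.
\end{cases}\tag{1.2}$$

They proved that $x_n\to P_\Omega x$. They also gave a Mann-type scheme and a CQ scheme for the same problem.

The projections in (1.2) become more expensive at every step, so one wants to know what the old half-spaces contribute. The usual argument gives $\sum\|x_n-z_n\|^2<\infty$, and hence a mean residual of order $N^{-1/2}$. It applies equally to the CQ method [3], and Chancelier [5] showed that the same conditions govern the convergence of both methods. Pang [13] proved lower bounds for Haugazeau's method. If one projects the previous iterate instead of $x$, the trajectory has finite length in finite dimensions, by the theory of self-contracted curves [6, 10]. Other selections from nested convex sets are studied in [4]. These results do not apply to (1.2), and we know of no earlier improvement of the exponent $2$ for it in dimension $d\ge2$ without regularity assumptions.

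We show that the exact exponent in $\mathbb R^d$ is

$$\omega_d=\begin{cases}2-2^{(2-d)/2},&d\ge2\text{ even},\\ 2-\frac13\,2^{(5-d)/2},&d\ge3\text{ odd}.\end{cases}$$

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| summability exponent $\omega_d$ | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |
| mean residual exponent $1/\omega_d$ | 1 | 3/4 | 2/3 | 3/5 | 4/7 | 6/11 | 8/15 |

The upper bound holds for projections onto any decreasing sequence of closed convex sets with a common point. It therefore covers shrinking projection methods with metric projections, whatever problem generates their cuts. The matching examples use families $\{S_n\}$ that vary with $n$. The other two schemes of [14] admit no uniform exponent below $2$, even in the plane. Thus keeping the old half-spaces gains a power of $N$ in every finite dimension, and the gain in the exponent decays like $2^{-d/2}$.

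## 2 Preliminaries

We call the data *admissible* if they satisfy the hypotheses of [14, Theorem 3.1], namely:

- $F(u,u)=0$, $F(u,y)+F(y,u)\le0$, $\limsup_{t\downarrow0}F(u+t(z-u),y)\le F(u,y)$, and $F(u,\cdot)$ is convex and lower semicontinuous.
- $A$ is monotone and $k$-Lipschitz, and $\langle Bu-By,u-y\rangle\ge\alpha\|Bu-By\|^2$ for some $\alpha>0$.
- $\{S_n\}$ satisfies the NST-condition (I) of [12, 16]. That is, some family $\Gamma$ of nonexpansive mappings has the same common fixed points as $\{S_n\}$, and for bounded $\{v_n\}\subseteq C$, $\|v_n-S_nv_n\|\to0$ implies $\|v_n-Tv_n\|\to0$ for all $T\in\Gamma$.
- $\Omega\ne\emptyset$, and $\lambda_n$, $r_n$, $\alpha_n$ stay in compact subsets of $(0,1/k)$, $(0,2\alpha)$, $[0,1)$, respectively.

For admissible data, inequalities (3.2) and (3.4) of [14] give

$$\|S_nt_n-u\|\le\|t_n-u\|\le\|u_n-u\|\le\|x_n-u\|,\qquad u\in\Omega.\tag{2.1}$$

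If $C_1\supseteq C_2\supseteq\cdots$ are nonempty, closed and convex, and $x_n=P_{C_n}x$, then $\langle x_i-x,x_j-x_i\rangle\ge0$ for $i<j$. Equivalently,

$$\|x_j-x_i\|^2\le\|x_j-x\|^2-\|x_i-x\|^2.\tag{2.2}$$

For a nonempty closed convex set $D$, the reflection $2P_D-I$ is nonexpansive and its fixed point set is $D$. If $D$ is a half-space and $y\notin D$, then

$$\{z:\|2P_Dy-y-z\|\le\|y-z\|\}=D.\tag{2.3}$$

We use three classical theorems.

- **John [8].** For a convex body $U\subset\mathbb R^m$ there are a point $p$ and an ellipsoid $E$ centred at $0$ with $p+E\subseteq U\subseteq p+mE$.
- **Turán (see [1]).** A graph with $n$ vertices and at most $Dn$ edges has an independent set of size at least $n/(2D+1)$.
- **Kirszbraun [9].** A nonexpansive mapping from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.

The letter $K$ and the symbols $\lesssim$, $\gtrsim$ involve constants that depend only on the dimension, and on the exponent $s$ when one is present. The value of $K$ may change from line to line.

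The *variation* of a sequence $(w_i)$ is

$$\mathrm{var}(w_i)=\sup_{i_1<\dots<i_l}\Big(\sum_{j<l}\|w_{i_{j+1}}-w_{i_j}\|^2\Big)^{1/2}.$$

It is a seminorm and is at least the diameter. Running through a finite sequence $n$ times multiplies its variation by at most $\sqrt{2n}$.

A *chain* is a finite sequence in which every term has distance at least $1$ from the convex hull of the later terms. Let $M_m(L)$ be the largest number of terms in a chain in $\mathbb R^m$ of variation at most $L$. Clearly $M_m(L)\le L^2+1$ and $M_1(L)\le L+1$.

**Lemma 2.1** *Let $(w_i)$ be a finite or infinite sequence in $\mathbb R^m$ with $\mathrm{var}(w_i)\le T$ and $\|w_i\|\le T$, where $T>0$. Then there are points $v_i=(w_i,s_i)\in\mathbb R^{m+1}$ with $3T\le\|v_i\|\le4T$ and $\langle v_i,v_j-v_i\rangle\ge0$ for $i<j$.*

**Proof.** Assume $T=1$. Put $V_i=\mathrm{var}(w_1,\dots,w_i)^2$ and $s_i=(10+2V_i-\|w_i\|^2)^{1/2}\ge3$. For $i<j$ and $\Delta=V_j-V_i\in[0,1]$, we have $\|w_j-w_i\|^2\le\Delta$ and
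$$|s_j-s_i|\le(2\Delta+2\sqrt\Delta)/6\le\sqrt\Delta.$$
Hence $\|v_j-v_i\|^2\le2\Delta=\|v_j\|^2-\|v_i\|^2$, which is the required inequality. $\square$

The next ordering is that of Lebesgue's space-filling curve [15].

**Lemma 2.2** *Let $\nu$ be a power of $2$. The grid $Z_\nu=\{0,\dots,\nu-1\}^2$ can be listed with squared variation at most $6\nu^2\log_2\nu$, in such a way that of any two points the later one is larger in at least one coordinate.*

**Proof.** List the quadrants in the order lower left, upper left, lower right, upper right, and treat each recursively. The order property follows by induction. A subsequence changes quadrant at most three times, so the squared variation satisfies $V(2\nu)\le4V(\nu)+24\nu^2$, with $V(1)=0$. $\square$

## 3 Main results

We begin with the geometric theorem that produces the exponents. Put $\beta_m=\omega_{m+1}$, so that $\beta_1=1$, $\beta_2=4/3$ and $\beta_{m+2}=1+\beta_m/2$.

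**Theorem 3.1** *For every fixed $m\ge1$, $M_m(L)=L^{\beta_m+o(1)}$ as $L\to\infty$. The lower bound is attained by sequences $(w_i)$ for which there are vectors $g_i$, with first coordinate $1$ and $\|g_i\|\le2\sqrt m$, such that*

$$\langle g_i,w_j-w_i\rangle\ge1,\qquad\langle g_i-g_j,w_j-w_i\rangle\ge\tfrac12\|g_i-g_j\|^2\qquad(i<j).\tag{3.1}$$

**Proof.** *Step 1. The lower bound.* A sequence satisfying (3.1) becomes a chain, and still satisfies (3.1), when it is multiplied by $2\sqrt m$. So it suffices to construct such sequences. For $m=1$, take $w_i=i$ and $g_i=1$ for $0\le i\le L$.

For $m=2$, use the indices $(l,a)$ with $0\le l<\nu^2$ and $a\in Z_\nu$, ordered first by $l$ and then as in Lemma 2.2. With $\bar a=a_1-a_2$, put

$$w_{l,a}=(2\nu l+a_1+a_2+\bar a^2,\ \nu\bar a),\qquad g_{l,a}=(1,-2\bar a/\nu).$$

If $(l',a')$ comes later and $\Delta=a'-a$, then

$$\begin{aligned}\langle g_{l,a},w_{l',a'}-w_{l,a}\rangle&=2\nu(l'-l)+\Delta_1+\Delta_2+(\Delta_1-\Delta_2)^2\\&\ge2\nu(l'-l)+2\max(\Delta_1,\Delta_2)\ge2.\end{aligned}$$

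The term $2\nu l$ has variation at most $2\nu^3$. The rest of $w_{l,a}$ is a $K\nu$-Lipschitz function of $a$, and $a$ runs through the grid $\nu^2$ times. So we have $\nu^4$ terms with variation $\lesssim\nu^3\sqrt{\log2\nu}$, which gives the exponent $4/3$.

Now take a sequence in $\mathbb R^m$ satisfying (3.1), with $n=L^{\beta_m+o(1)}$ terms and variation at most $L$. For large $L$, choose a power $\nu$ of $2$ with $n\nu^4\le L^2<16n\nu^4$. In $\mathbb R^{m+2}$ put

$$w_{i,a}=\big(w_i+(\|a\|^2,0,\dots,0),\ \nu a\big),\qquad g_{i,a}=(g_i,-2a/\nu),\qquad a\in Z_\nu,$$

ordered first by $i$ and then by $a$. For a later index $(j,a')$,

$$\langle g_{i,a},w_{j,a'}-w_{i,a}\rangle=\langle g_i,w_j-w_i\rangle+\|a'-a\|^2\ge1.$$

There are $n\nu^2\ge L\sqrt n/4$ terms, and the variation is $\lesssim L\sqrt{\log L}$. This gives the exponent $1+\beta_m/2$.

In all these constructions, each coordinate of $g$ other than the first equals $-2/\nu^2$ times the corresponding coordinate of $w$, for a fixed $\nu\ge1$. It also has modulus at most $2$. This gives the second inequality in (3.1) and the bound on $\|g_i\|$.

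*Step 2. Normalization for the upper bound.* Let $m\ge2$, and take a chain of variation at most $L$. For each term choose a unit vector that separates it from the later terms with margin $1$. A fraction $\gtrsim1$ of these vectors lie within angle $\pi/4$ of one direction. Keep only the corresponding terms, take that direction as the first axis, and multiply the terms by $m+1$. Write

$$w_i=(\tau_i,\xi_i)\in\mathbb R\times\mathbb R^{m-1},\qquad\ell_i(p)=\tau_i+\langle p,\xi_i\rangle.$$

Then for each $i$ there is $p_i^*$ in the unit ball with $(\ell_j-\ell_i)(p_i^*)\ge m+1$ for all $j>i$. Hence

$$U_i=\{p:\|p\|\le1,\ \ell_j(p)\ge\ell_i(p)\text{ for all }j>i\}$$

is a convex body. By John's theorem, $p_i+E_i\subseteq U_i\subseteq p_i+mE_i$ for some point $p_i$ and centred ellipsoid $E_i$.

For $i<j$ put $a_{ij}=(\ell_j-\ell_i)(p_i)$. Since $p_i\pm v\in U_i$ for $v\in E_i$,

$$|\langle v,\xi_j-\xi_i\rangle|\le a_{ij}\qquad(v\in E_i).\tag{3.2}$$

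Evaluation at $p_i^*$ gives $m+1\le(m+1)a_{ij}$, so $a_{ij}\ge1$.

Let $p\in p_i+E_i$ and $c=(\ell_j-\ell_i)(p)\in[0,2a_{ij}]$. For $l>j$ we have $(\ell_l-\ell_j)(p)\ge-c$ and $(\ell_l-\ell_j)(p_j)\ge1$. Hence $(p+cp_j)/(1+c)\in U_j$, and so $p-p_j\in3ma_{ij}E_j$. Since the ellipsoids are symmetric,

$$p_i-p_j\in3ma_{ij}E_j,\qquad E_i\subseteq3ma_{ij}E_j.\tag{3.3}$$

Put $\pi_i(\tau,\xi)=\tau+\langle p_i,\xi\rangle$ and

$$D_j=w_j+\Big\{(\tau,\xi):|\pi_j(\tau,\xi)|\le\tfrac14,\ \ |\langle v,\xi\rangle|\le\tfrac1{12m}\text{ for all }v\in E_j\Big\}.$$

These sets play the part of the Macbeath regions in cap covering arguments [2, 7]. For $z\in D_j$ and $i<j$, (3.3) gives $|\pi_i(z-w_j)|\le\frac14+\frac14a_{ij}\le\frac12a_{ij}$. Therefore

$$\tfrac12a_{ij}\le\pi_i(z-w_i)\le\tfrac32a_{ij}\qquad(z\in D_j,\ i<j).\tag{3.4}$$

In particular, the sets $D_j$ are pairwise disjoint.

Let $q_i\le1$ be the largest semi-axis of $E_i$, and let $e_i$ be a unit vector along it. If $m\ge3$, let $q_i'$ be the second largest semi-axis.

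*Step 3. Large ellipsoids lower the dimension.* Let $c\in\{1,2\}$ with $c<m$. Suppose that for $n$ indices the product of the $c$ largest semi-axes of $E_i$ is at least $\mu$. We claim that

$$n\lesssim M_{m-c}(KL)/\mu.\tag{3.5}$$

By the Cauchy–Binet formula, each of these sets $p_i+\frac12E_i$ has a projection of measure $\gtrsim\mu$ onto some $c$-dimensional coordinate subspace. All these projections lie in the unit ball. After permuting coordinates, some $b\in\mathbb R^c$ with $\|b\|\le1$ therefore belongs to $\gtrsim\mu n$ of the projections onto the first $c$ coordinates.

For those indices choose $(b,\tilde p_i)\in p_i+\frac12E_i$, and split $\xi_i=(\xi_i',\xi_i'')$ accordingly. By (3.2), the vector $(1,\tilde p_i)$ separates the point $(\tau_i+\langle b,\xi_i'\rangle,\xi_i'')\in\mathbb R^{m-c}$ from the later such points with margin $\frac12$. A constant multiple of these points is a chain of variation $\lesssim L$. This proves (3.5).

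*Step 4. Small or thin ellipsoids enlarge the margin.* Let $h\ge1$. We consider index sets $I$ of two types.

(a) $q_i\le q$ for all $i\in I$. Here we put $r=1/(100mhq)$.

(b) $m\ge3$, and $q\le q_i\le2q$, $q_i'\le q'$ for all $i\in I$. Here we put $r=1/(100mhq')$ and assume $qr\ge1$.

In this step and the next we prove that

$$\begin{aligned}|I|&\lesssim hM_m(KL/h)+h^3L^2q^2&&\text{in case (a)},\\|I|&\lesssim h^{3/2}M_m(KL/h)+h^2L^2qq'&&\text{in case (b)}.\end{aligned}\tag{3.6}$$

Split $I$ into consecutive blocks, starting a new block when a term is farther than $r/2$ from the first term of the current one. Each block has diameter at most $r$. The number of blocks after the first is $\lesssim L^2/r^2$.

Define $D_j'$ to be the set of points $w_j+(\tau,\xi)$ with $|\pi_j(\tau,\xi)|\le\frac14$ and $\|\xi\|\le r$, adding in case (b) the condition $|\langle e_j,\xi\rangle|\le1/(30mq)$. Then $D_j'\subseteq D_j$. Its volume is $\gtrsim r^{m-1}$ in case (a), and $\gtrsim r^{m-2}/q$ in case (b).

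Call a pair $i<j$ in $I$ *close* if $a_{ij}\le h$. Call $j$ *exposed* if it forms a close pair with an index from an earlier block. For a block other than the first, put
$$\psi(z)=\min_i\pi_i(z-w_i),$$
where $i$ ranges over the earlier blocks. This function has the form $\tau-f(\xi)$. By (3.4), $0\le\psi\le3h/2$ on $D_j'$ for every exposed $j$ in the block. The $\xi$-projections of these sets lie in one ball of radius $2r$, so their union has volume $\lesssim hr^{m-1}$.

The block therefore contains $\lesssim h$ exposed indices in case (a), and $\lesssim hqr$ in case (b). Summing over the blocks gives the second terms in (3.6).

Let $J$ be the set of indices of $I$ that are not exposed. Every close pair in $J$ lies within one block. Step 5 shows that there are $\lesssim h|J|$ such pairs in case (a), and $\lesssim h^{3/2}|J|$ in case (b). By Turán's theorem, $J$ then has a subset without close pairs, of size $\gtrsim|J|/h$ or $\gtrsim|J|/h^{3/2}$, respectively. Its terms, multiplied by $\sqrt2/h$, form a chain. This gives the first terms in (3.6).

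*Step 5. Counting close pairs.* All indices in this step belong to $J$ and to one block. We start with an observation.

$(*)$ *Given $j$ and a point $p$, there are at most $8h$ close pairs $(i,j)$ with $\mathrm{dist}(p,\,p_i+\frac12E_i)\le1/(4r)$.*

Indeed, for such an $i$ and any $l>i$ in the block, (3.2) and $\|\xi_l-\xi_i\|\le r$ give $\frac14\le(\ell_l-\ell_i)(p)\le2a_{il}$. So the numbers $(\ell_j-\ell_i)(p)$ are $\frac14$-separated and lie in $[\frac14,2h]$.

In case (a), (3.3) gives $\|p_i-p_j\|\le3mhq<1/(4r)$ for every close pair. Hence $(*)$ with $p=p_j$ finishes the count.

In case (b), put $\sigma_{ij}=\langle p_i-p_j,e_j\rangle$. For a close pair, (3.3) and $qe_i\in E_i$ give

$$\|p_i-p_j-\sigma_{ij}e_j\|\le\frac{0.03}r,\qquad\min_\pm\|e_i\pm e_j\|\le\frac{0.06}{qr}.\tag{3.7}$$

These inequalities have two consequences.

(P1) *For fixed $j$, an interval of length $q$ contains $\sigma_{ij}$ for at most $8h$ close pairs $(i,j)$.* If $\sigma$ is the midpoint of the interval, then by (3.7) the point $p_j+\sigma e_j$ is within $0.06/r$ of $p_i+\frac12E_i$ for each such $i$. So $(*)$ applies.

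(P2) *For fixed $i$, an interval of length $1/q$ contains $\langle e_i,\xi_j\rangle$ for $\lesssim h$ close pairs $(i,j)$.* By (3.4) and (3.7), the corresponding disjoint sets $D_j'$ lie in a region where $0\le\pi_i(z-w_i)\le3h/2$, $\|\xi-\xi_i\|\le2r$, and $\langle e_i,\xi\rangle$ ranges over an interval of length $3/q$. This region has volume $\lesssim hr^{m-2}/q$.

Call a close pair $(i,j)$ *extreme* if $\sigma_{ij}$ is within $q\sqrt h$ of the largest or the smallest value of $\sigma_{i'j}$ over the close pairs $(i',j)$. By (P1), there are $\lesssim h^{3/2}$ extreme pairs for each $j$.

Suppose that $(i,j)$ is close but not extreme, and that $(i,j')$ is close with $j'>j$. We claim that

$$|\langle e_i,\xi_{j'}-\xi_j\rangle|\le3\sqrt h/q.\tag{3.8}$$

Otherwise (3.7) gives $|\langle e_j,\xi_{j'}-\xi_j\rangle|\ge2\sqrt h/q$. Since $(i,j)$ is not extreme, there is a close pair $(i',j)$ with
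$$(\sigma_{i'j}-\sigma_{ij})\langle e_j,\xi_{j'}-\xi_j\rangle\le-2h.$$
Using (3.7) again, we obtain

$$\begin{aligned}a_{i'j'}&=a_{i'j}+a_{ij'}-a_{ij}+\langle p_{i'}-p_i,\xi_{j'}-\xi_j\rangle\\&\le2h-1-2h+0.06<0.\end{aligned}$$

This is impossible, because $i'<j<j'$.

For fixed $i$, apply (3.8) to the first $j$ for which $(i,j)$ is close but not extreme. By (P2), there are $\lesssim h^{3/2}$ non-extreme close pairs for this $i$. This completes the proof of (3.6).

*Step 6. The exponents.* Put
$$b_m=\limsup_{L\to\infty}\frac{\log M_m(L)}{\log L}\le2.$$
We have $b_1=1$. Take $h=L^\delta$ with $0<\delta<1$.

For $m=2$, divide the indices according to whether $q_i>q$. By (3.5) and (3.6),

$$M_2(L)\lesssim L/q+hM_2(KL/h)+h^3L^2q^2.$$

The choice $q=L^{-1/3}$ gives
$$b_2\le\max\{\tfrac43+3\delta,\ \delta+(1-\delta)b_2\}.$$
If $b_2>\frac43$, both entries are less than $b_2$ for small $\delta$. Hence $b_2\le\frac43$.

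For $m\ge3$, take $0<\mu<\frac12$ and put $q_0=(100mh\mu)^{1/2}$. Apply (3.5) to the indices with $q_iq_i'\ge\mu$, and case (a) to those with $q_i\le q_0$. The remaining indices fall into $\lesssim\log(1/\mu)$ sets of type (b), with $q=2^lq_0$, $l\ge0$, and $q'=\mu/q$. The condition $qr\ge1$ holds because $q\ge q_0$. Hence

$$M_m(L)\lesssim\frac{M_{m-2}(KL)}\mu+\Big(h^{3/2}M_m(KL/h)+h^4L^2\mu\Big)\log\frac1\mu.$$

Choose $\mu=L^{\beta_{m-2}/2-1}$. By induction,

$$b_m\le\max\{\beta_m+4\delta,\ \tfrac32\delta+(1-\delta)b_m\}.$$

Since $\beta_m\ge\frac32$, the same reasoning gives $b_m\le\beta_m$. $\square$

Projections onto nested sets satisfy an additional constraint, which saves exactly one dimension.

**Theorem 3.2** *Let $d\ge2$ and $s>\omega_d$. Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex subsets of $\mathbb R^d$ with a common point within distance $R$ of $x$. Put $x_n=P_{C_n}x$ and $\delta_n=\mathrm{dist}(x_n,C_{n+1})$. Then*

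$$\sum_{n\ge1}\delta_n^s\le KR^s,$$

*where $K$ depends only on $d$ and $s$.*

**Proof.** By (2.2), $\delta_n\le R$. It suffices to show that $\#\{n:\delta_n\ge\varepsilon\}\lesssim L^s$, where $L=R/\varepsilon\ge1$. We can then apply this bound with an exponent between $\omega_d$ and $s$, and sum over dyadic $\varepsilon$.

By (2.2), the points $(x_n-x)/\varepsilon$ with $\delta_n\ge\varepsilon$ form a chain $(w_i)$ with $\|w_i\|\le L$ and $\langle w_i,w_j-w_i\rangle\ge0$ for $i<j$. Omit from the count the last term and the terms of norm at most $1$, of which there are at most two.

Put $e_i=w_i/\|w_i\|$, and choose unit vectors $f_i$ with $\langle f_i,w_j-w_i\rangle\ge1$ for $j>i$. Let $\theta_i\in[0,\pi)$ be the angle between $e_i$ and $f_i$. Let $J_i$ be the spherical arc from $f_i$ to the direction of $e_i+f_i$. It has length $\theta_i/2$, and

$$\langle f,w_j-w_i\rangle\ge\tfrac12\qquad(f\in J_i,\ j>i).\tag{3.9}$$

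Fix a dyadic number $S\in[2,2L]$, and consider the terms with $S/2<\|w_i\|\le S$. Let $\theta_*$ be the first of the numbers $\pi,\pi/2,\dots$ with $\theta_*^2S\le1$. For each earlier number $\theta$ in this list, form the class of indices with $\theta/2<\theta_i\le\theta$. For $\theta=\theta_*$, form the class with $\theta_i\le\theta_*$. Divide each class into $\lesssim\theta^{-2}$ groups, in each of which $\|w_i\|$ varies by at most $\theta^2S$.

By (2.2), a group has variation $\lesssim\theta S$. So all its vectors $e_i$ and arcs $J_i$ lie in one spherical cap of radius $K\theta$. For $e$ in this cap and $i<j$ in the group,

$$|\langle e,w_j-w_i\rangle|\le\|w_j\|-\|w_i\|+K\theta\|w_j-w_i\|.$$

Thus the numbers $\langle e,w_i\rangle$ have variation $\lesssim\theta^2S$.

We claim that a linear subspace $Y$ meets at most $M_{\dim Y}(K\theta^2S)$ arcs of the group. To see this, choose $e\in Y$ on one of the arcs it meets. Let $T:Y\to Y$ be the linear map that fixes $e$ and multiplies $Y\cap e^\perp$ by $\theta$. The points $TP_Yw_i$ have variation $\lesssim\theta^2S$. For $f\in J_i\cap Y$ we have $\|T^{-1}f\|\lesssim1$, and $\langle T^{-1}f,TP_Yw\rangle=\langle f,w\rangle$ for all $w$. By (3.9), a constant multiple of the points $TP_Yw_i$ with $J_i\cap Y\ne\emptyset$ is a chain. This proves the claim.

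For $\theta=\theta_*$, take $Y=\mathbb R^d$. Each group then has $\lesssim1$ terms, so the class has $\lesssim S$ terms.

For $\theta>\theta_*$, let $Y$ be a uniformly random hyperplane through $0$. It meets each $J_i$ with probability $\theta_i/(2\pi)\gtrsim\theta$, and it meets the cap with probability $\lesssim\theta$. Taking expectations in the claim shows that a group has $\lesssim M_{d-1}(K\theta^2S)$ terms. By Theorem 3.1 this is $\lesssim(\theta^2S)^s$, so the class has $\lesssim\theta^{2s-2}S^s$ terms.

Since $s>1$, summation over $\theta$ and then over $S$ gives $\lesssim L^s$. $\square$

We can now determine the exponent of the scheme of Peng and Wong.

**Theorem 3.3** *Let $H=\mathbb R^d$, $d\ge2$, and consider the scheme (1.2).*

(i) *For all admissible data and every $s>\omega_d$,*

$$\sum_{n\ge1}\|x_n-z_n\|^s\le KR^s,\qquad\frac1N\sum_{n=1}^N\|x_n-z_n\|\le KR\,N^{-1/s},$$

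*where $R=\mathrm{dist}(x,\Omega)$ and $K$ depends only on $d$ and $s$.*

(ii) *There are admissible data, with $F=0$, $A=B=0$ and mappings $S_n$ depending on $n$, such that $\|x_n-z_n\|=n^{-1/\omega_d+o(1)}$ for even $n\to\infty$. Hence neither estimate in* (i) *holds for any $0<s<\omega_d$.*

**Proof.** (i) By (2.1), $\Omega\subseteq C_n$ for all $n$. The point of $C_{n+1}$ nearest to $x_n$ is within $\delta_n$ of both $x_n$ and $z_n$. So $\|x_n-z_n\|\le2\delta_n$, and we apply Theorem 3.2 and Hölder's inequality.

(ii) Put $G=2\sqrt{d-1}$. For each large integer $l$, take the sequence in $\mathbb R^{d-1}$ from Theorem 3.1 with $L=2^l$, and multiply it by $2^{-l}l^{-2}$. Translate its first term to $(T_l,0,\dots,0)$, where $T_{l+1}=T_l+(2G+1)l^{-2}$. Concatenate these pieces to obtain an infinite sequence $(w_i)$ of finite variation.

If $w_i$ belongs to the $l$th piece, put $\eta_i=2^{-l}l^{-2}$. That piece has $2^{l(\omega_d+o(1))}$ terms, so $\eta_i=i^{-1/\omega_d+o(1)}$. Moreover,
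$$\langle g_i,w_j-w_i\rangle\ge\eta_i\qquad(j>i).$$
Within a piece this is (3.1). For later pieces the left side is at least $(2G+1)l^{-2}-2Gl^{-2}$.

Lift $(w_i)$ to $(v_i)$ in $\mathbb R^d$ by Lemma 2.1. The lifted sequence is bounded and satisfies (2.2) with $x=0$, so it converges to some $v$. Define

$$Q_{2i-1}=\{z:\langle v_i,z-v_i\rangle\ge0\},\qquad Q_{2i}=\{z:\langle(g_i,0),z-v_i\rangle\ge\eta_i\}.$$

Both half-spaces contain $v$ and all $v_j$ with $j>i$.

Take $C=\mathbb R^d$, $x=0$, $\alpha_n=0$, $F=0$ and $A=B=0$. Recursively, let $S_n=2P_{I_n}-I$, where $I_n$ is the segment from $P_{Q_n}x_n$ to $v$. Since $I_n\subseteq Q_n$, we have $z_n=2P_{Q_n}x_n-x_n$. By (2.3), $C_{n+1}=C_n\cap Q_n$ if $x_n\notin Q_n$, and $C_{n+1}=C_n$ otherwise.

It follows that $v_i\in C_{2i}$, and so $\|x_{2i-1}\|\le\|v_i\|$. Now $v_i$ is the unique point of least norm in $Q_{2i-1}$. Hence either $x_{2i-1}=v_i$ or $x_{2i-1}\notin Q_{2i-1}$. In both cases $x_{2i}=v_i$, and therefore

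$$\|x_{2i}-z_{2i}\|=2\eta_i/\|g_i\|=i^{-1/\omega_d+o(1)}.$$

Finally, $x_n\to v$ by (2.2), so the lengths of the segments $I_n$ tend to $0$. Thus $\Omega=\{v\}$. Since $\|y-S_ny\|=2\,\mathrm{dist}(y,I_n)$, the NST-condition (I) holds with the constant mapping $v$. $\square$

The three displacements that make up $z_n-x_n$ may partly cancel. For this reason, the estimates in [14] bound only their squares by a multiple of $\|x_n-z_n\|$. This loss disappears if the cut in (1.2) is replaced by

$$C_{n+1}=\{z\in C_n:\|S_nt_n-z\|\le\|t_n-z\|\le\|u_n-z\|\le\|x_n-z\|\},\tag{3.10}$$

which requires no further evaluations. We measure the three problems together by

$$\rho_n=\max\{\|x_n-u_n\|,\ \|u_n-y_n\|,\ \|t_n-S_nt_n\|\}.$$

**Theorem 3.4** *Let $H=\mathbb R^d$, $d\ge2$, and consider (1.2) with the cuts (3.10).*

(i) *For all admissible data, $x_n\to P_\Omega x$. Moreover, $\sum_n\rho_n^s\le KR^s$ for every $s>\omega_d$, where $R=\mathrm{dist}(x,\Omega)$ and $K$ depends only on $d$, $s$ and $\kappa=k\sup_n\lambda_n<1$. In particular, $\rho_n<\varepsilon$ for all but at most $K(R/\varepsilon)^s$ indices $n$.*

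(ii) *As $\varepsilon\to0$, there are admissible data, depending on $\varepsilon$, with $R\le1$ and with $S_n$ depending on $n$, for which $\rho_n\ge\varepsilon$ for every $n\le\varepsilon^{-\omega_d+o(1)}$.*

**Proof.** (i) By (2.1), $\Omega\subseteq C_n$. The points $x_n,u_n,t_n,S_nt_n$ all lie within $\delta_n$ of $P_{C_{n+1}}x_n$, and $\|t_n-y_n\|\le\kappa\|u_n-y_n\|$. Hence $\rho_n\le2\delta_n/(1-\kappa)$, and Theorem 3.2 gives the estimate.

By (2.2), $x_n$ converges to some $w\in C$ with $\|w-x\|\le R$. Since $\rho_n\to0$, the sequences $u_n,y_n,t_n$ have the same limit. The NST-condition gives $w\in\bigcap_n\mathrm{Fix}(S_n)$. For a cluster point $\lambda>0$ of $\{\lambda_n\}$ we get $w=P_C(w-\lambda Aw)$, so $w\in VI(C,A)$.

The first line of (1.2), with monotonicity and lower semicontinuity, gives $F(y,w)\le\langle Bw,y-w\rangle$ for all $y\in C$. For $y^t=w+t(y-w)$ with $0<t\le1$, convexity of $F(y^t,\cdot)$ then yields
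$$F(y^t,y)+(1-t)\langle Bw,y-w\rangle\ge0.$$
Letting $t\downarrow0$ shows that $w\in GEP(C,F,B)$. Hence $w=P_\Omega x$.

(ii) Take $w_1,\dots,w_N\in\mathbb R^{d-1}$ from Theorem 3.1, with variation at most $L$ and $N=L^{\omega_d+o(1)}$. With $G=2\sqrt{d-1}$, translate the sequence so that $w_1=(-2GL,0,\dots,0)$. Then

$$\langle g_i,w_j\rangle\le-GL\le-1\qquad\text{for all }i,j.\tag{3.11}$$

Put $c=1/(2G^2)$. Define $B_0w_i=-cg_i$ for $i<N$, and $B_0w_N=B_0(0)=0$. By (3.1) and (3.11),
$$\langle B_0y-B_0y',y-y'\rangle\ge\|B_0y-B_0y'\|^2$$
on this finite set. Kirszbraun's theorem, applied to $I-2B_0$, extends $B_0$ to $\mathbb R^{d-1}$ with the same property. Put $B(w,t)=(B_0w,0)$.

Lift the $w_i$ to points $v_i$ with $L\lesssim\|v_i\|\lesssim L$ by Lemma 2.1. For $n\le N$, let $S_n$ be the reflection $2P_{Q_n}-I$, where now
$$Q_n=\{z:\langle v_n,z-v_n\rangle\ge0\}.$$
For $n>N$, let $S_n$ be the constant mapping $v_N$. Take $C=\mathbb R^d$, $x=0$, $F=0$, $A=0$ and $r_n=1$. These data are admissible, and $\Omega=\{v_N\}$.

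We show by induction that $x_{n+1}=v_n$ and $v_n,\dots,v_N\in C_{n+1}$ for $n\le N$. For $n=1$, we have $x_1=u_1=t_1=0$, so $C_2=Q_1$.

For $n\ge2$, we have $u_n=t_n=v_{n-1}+c(g_{n-1},0)$. The cut $\|u_n-z\|\le\|x_n-z\|$ is
$$\langle(g_{n-1},0),z-v_{n-1}\rangle\ge c\|g_{n-1}\|^2/2,$$
and it contains $v_n,\dots,v_N$ by (3.1). Also $t_n\notin Q_n$, by (3.11) and $\|v_{n-1}\|\le\|v_n\|$. By (2.3) the other nontrivial cut is $Q_n$, and the induction is complete.

Thus $\rho_1=2\|v_1\|\gtrsim L$, and $\rho_n\ge\|x_n-u_n\|\ge c$ for $2\le n\le N$, while $R\lesssim L$. Rescale the example by $\varepsilon/c$, and take $L$ to be a small constant multiple of $1/\varepsilon$. $\square$

**Remark 3.5.** (i) The other two schemes in [14] satisfy no estimate like Theorem 3.3(i) with $s<2$. Take $C=\mathbb R^2$, $F=0$ and $A=B=0$.

For the Mann-type scheme (3.8) of [14], use weights $\frac12$, a unit starting vector, and the rotation through $2\varepsilon$. The fixed point residual stays above $\varepsilon$ for $\gtrsim\varepsilon^{-2}$ steps.

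For the CQ scheme (3.9) of [14], take $x=0$ and $\alpha_n=0$, and prescribe the cuts by (2.3). Begin with the cut that gives $x_2=(0,1)$. While $\|x_n\|\le2$, use the cut $\langle e+e^\perp,z-x_n\rangle\ge\varepsilon$, where $e=x_n/\|x_n\|$ and $e^\perp$ is a perpendicular unit vector pointing towards the vertical axis. Then $x_{n+1}=x_n+\varepsilon e^\perp$. For small $\varepsilon$ all these cuts contain $(0,4)$, and the residual equals $\sqrt2\,\varepsilon$ for at least $3\varepsilon^{-2}$ steps. Afterwards take $S_n\equiv(0,4)$.

(ii) Theorem 3.2 also applies in $\mathbb R^d$, $d\ge2$, to the shrinking projection methods of [5, 16]. It concerns the depths $\delta_n$ of the cuts, and it is false for the step lengths when $s<2$. To see this, lift $w_i=(-1)^i/(\sqrt i\log(i+1))$ by Lemma 2.1, and let $C_n$ be the closed convex hull of $\{v_i:i\ge n\}$. Then $P_{C_n}0=v_n$, and $\sum\|v_{n+1}-v_n\|^s=\infty$ for every $s<2$.

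(iii) The exponents are exact for the class of admissible families $\{S_n\}$. For a single fixed nonexpansive mapping the upper bounds remain valid, but we do not claim that they are attained. The behaviour at the endpoint $s=\omega_d$ is also left open. The lower bounds concern these schemes, not arbitrary algorithms for (1.1).

## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[2] I. Bárány and D. G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika **35** (1988), 274–291.

[3] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[4] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, *Chasing nested convex bodies nearly optimally*, arXiv:1811.00999.

[5] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393.

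[6] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25** (2015), 1211–1239.

[7] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.

[8] F. John, *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.

[9] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[10] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211–227.

[11] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim. **16** (2006), 1230–1241.

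[12] K. Nakajo, K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces*, J. Nonlinear Convex Anal. **8** (2007), 11–34.

[13] C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.

[14] J.-W. Peng and N.-C. Wong, *Some modified extragradient methods for common solutions of generalized equilibrium problems and fixed points of nonexpansive mappings*.

[15] H. Sagan, *Space-Filling Curves*, Springer, New York, 1994.

[16] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
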